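# Ad Hoc Microphone Array Calibration: A Short Proof of the Matrix Completion Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taghizadeh, Parhizkar, Garner, Bourlard and Asaei bounded the error of locating $N$ randomly placed microphones by completing their matrix of squared distances with OptSpace. Their proof relies on the general theory of that algorithm and on theorems of Seginer and Talagrand. This paper derives the same bound directly. Every point whose cost is at most the initial cost is shown to be near the truth, and a single directional derivative then bounds the error of a stationary point. The only probabilistic tools are the inequalities of Bernstein and Hoeffding.

**Keywords:** Microphone array calibration, Euclidean distance matrix, Matrix completion, OptSpace.

## 1. Introduction

Calibrating an ad hoc microphone array means recovering its geometry from measured distances. The measurements are noisy, some are lost at random, and those between remote microphones are unavailable. For a planar array the squared distances form a matrix of rank at most four, so the gaps can be filled by matrix completion.

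Drineas et al. [2] proposed a truncated singular value decomposition for this task. Zhang et al. [3] sharpened its analysis, but their bound does not vanish with the noise. Keshavan et al. [4, 5] added a gradient descent stage, obtaining the algorithm OptSpace, and bounded its error by the spectral norm of the sampled noise. Parhizkar et al. [6] applied that result to calibration by regarding the structurally missing distances as noise. Taghizadeh et al. [1, Theorem 1] followed this route for microphones on a circular table.

The purpose of this paper is to prove the theorem of [1] without using any result of [1–6]. Two observations shorten the argument.

1. In suitable coordinates, the straight line from the truth to the output gives an admissible direction of differentiation. The derivative along it is a sum of elementary bilinear forms, so no geodesics are needed.
2. In each of these forms, the noise acts on a vector with uniformly small entries. A union bound controls such products, so no sharp estimate of its spectral norm is needed.

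Sections 2 and 3 describe the model and the algorithm. Section 4 states and proves the theorem, with the concentration estimates placed in two appendices. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. Problem Formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\sigma_k$ for the $k$th singular value, and $\circ$ for the entrywise product.

### 2.1. Distance Matrix

The positions $x_1,\dots,x_N$, with $N\ge4$, are independent and uniform on a disc of radius $a$. They are the rows of $X\in\mathbb R^{N\times2}$. Put $d_{ij}=\|x_i-x_j\|$ and $M_{ij}=d_{ij}^2$.

### 2.2. Observations

Let $S=\{(i,j):d_{ij}\ge d_{\max}\}$, and let $M^s$ equal $M$ on $S$ and zero elsewhere. The symmetric set $E$ contains each pair $i\le j$ with probability $p$, independently of everything else. We identify $E$ with its $0/1$ matrix. The data are
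$$M^E=E\circ(M-M^s+Z),$$
where the noise $Z$ is symmetric and vanishes on $S$ and on the diagonal. As in [1, Appendix 1], distances out of range are assumed to be rare.

**(H1)** For a constant $K$ and every $x$ in the disc, $\mathbb P(\|x-x_1\|\ge d_{\max})\le K(\log N)/N$.

### 2.3. Noise Model

The noise assumptions are those of [1, Section 3.3 and Appendix 2], with $\varsigma$ the relative noise level.

**(H2)** Given the positions, the $Z_{ij}$ with $i<j$ are independent and centred, $|Z_{ij}|\le4a^2$, and
$$\mathbb P(|Z_{ij}|\ge s)\le2\exp\big(-s^2/(8\varsigma^2d_{\max}^4)\big)\qquad(s>0).$$

In [1], hypothesis (H1) and the centring of $Z$ enter in the proofs rather than in the statement. Section 4.2 shows that neither can be omitted.

### 2.4. Evaluation Measure

With $J=I-\mathbf 1\mathbf 1^\top/N$, the error of an estimate $\hat X$ is
$$\operatorname{dist}(X,\hat X)=\frac1N\|JXX^\top J-J\hat X\hat X^\top J\|_F .$$

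## 3. Matrix Completion Algorithm

Let $U,V\in\mathbb R^{N\times4}$ have orthonormal columns, with rows $U_i,V_i$, and let $Q\in\mathbb R^{4\times4}$. The OptSpace cost [5, Section 1.2] is
$$\mathcal F(U,Q,V)=\tfrac12\|E\circ(UQV^\top)-M^E\|_F^2+\rho\,G(U,V),$$
$$G(U,V)=\sum_{i=1}^N\Big[g\Big(\frac{N\|U_i\|^2}{3\mu}\Big)+g\Big(\frac{N\|V_i\|^2}{3\mu}\Big)\Big],\qquad g(z)=e^{(z-1)_+^2}-1 .$$
We take the weight $\rho=a^4|E|$ and the incoherence parameter $\mu=16$. Any weight of this order, and any larger constant $\mu$, would affect only the constants. The algorithm has three stages.

1. **Trimming.** Rows and columns with more than twice the average number of samples are trimmed.
2. **Projection.** Take the four leading left and right singular vectors $U',V'$ of the result. Shorten every row longer than $\sqrt{\mu/N}$ to that length, and orthonormalize by $Y\mapsto Y(Y^\top Y)^{-1/2}$ (cf. [4, Remark 6.2]). This gives $U_0,V_0$.
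3. **Minimization.** Starting from $(U_0,V_0)$, apply gradient descent with line search to $\min_Q\mathcal F$, viewed as a function of the two column spaces.

The summary of OptSpace in [1] displays neither the penalty nor the shortening of rows. Both belong to the algorithm analysed in [4, 5], whose guarantee is the one invoked in [1].

We call a triple $(U,Q,V)$ an *output* if it has the following two properties.

**(O1)** $\mathcal F(U,Q,V)\le\min_{Q'}\mathcal F(U_0,Q',V_0)$.

**(O2)** The derivative of $\mathcal F$ at $(U,Q,V)$ vanishes in every direction $(A,\Theta,B)$ with $U^\top A=V^\top B=0$.

This includes every accumulation point of stage 3. Indeed, descent with exact or Armijo line search never increases the cost, and its accumulation points are stationary when the cost is continuously differentiable [7, Theorem 4.3.1]. Differentiability is checked in Step 2 below.

Finally, put $\hat M=UQV^\top$. Classical multidimensional scaling returns $\hat X$ such that $\hat X\hat X^\top$ is nearest to $-\frac12J\hat MJ$, in Frobenius norm, among positive semidefinite matrices of rank at most two.

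## 4. Theoretical Guarantees for Microphone Calibration

**Theorem 1.** *Assume (H1) and (H2). There are constants $C_1,C_2$, depending only on $K$, for which the following holds with probability greater than $1-N^{-3}$. Every output satisfies*
$$\operatorname{dist}(X,\hat X)\le C_1\frac{a^2\log_2N}{pN}+C_2\,\varsigma\frac{d_{\max}^2}{\sqrt{pN}} \tag{1}$$
*whenever this upper bound is smaller than $\sigma_4(M)/N$.*

### 4.1. Proof of Theorem 1

Put
$$\delta=\sqrt{\frac{\log N}{pN}},\qquad \tau=\frac{\varsigma d_{\max}^2}{a^2},\qquad \varepsilon=\delta^2+\frac{\tau}{\sqrt{pN}} .$$
Constants in $O(\cdot)$ depend only on $K$, and $c$ denotes a positive absolute constant. Since $\sigma_4(M)/N\le4a^2$, there is nothing to prove unless $\delta^2<4/C_1$. By choosing $C_1$ large, we may therefore assume that $\delta$ is below any fixed constant, and hence that $N$ is large.

From now on, divide $M,M^s,Z,M^E$ and $Q$ by $a^2N$, so that $\|M\|_F\le4$. Up to a constant factor, the cost becomes $f(UQV^\top)+\lambda G(U,V)$, where
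$$f(W)=p^{-1}\|E\circ W-M^E\|_F^2,\qquad\lambda=2|E|/(pN^2).$$
Define the symmetric matrices
$$H=p^{-1}E-\mathbf 1\mathbf 1^\top,\qquad R=p^{-1}E\circ(Z-M^s).$$
Expanding the square gives
$$f(M+\Delta)-f(M)=\|\Delta\|_F^2+\langle H,\Delta\circ\Delta\rangle-2\langle R,\Delta\rangle. \tag{2}$$

Let $L$ be the column space of $M$, and $P$ the orthogonal projector onto $L$. Randomness enters only through the next two statements, proved in Appendices 1 and 2.

**Theorem 2.** *With probability $1-O(N^{-4})$, the matrix $M$ has rank four, $\sigma_4(M)\ge c$, and $P_{ii}\le\mu/N$ for all $i$. Moreover, each row of $E$ has $(1+O(\delta))pN$ ones, and*
$$\|H\|=O(\delta N),\qquad\|H(u\circ v)\|_\infty=O(\delta)\|u\|\|v\|\quad\text{for all }u,v\in L. \tag{3}$$

**Theorem 3.** *With probability $1-O(N^{-4})$, each row of $E\cap S$ has $O(\log N)$ elements, $f(M)=O(1)$, and*
$$\|R\|=O(\delta),\qquad\|Ry\|=O(\varepsilon\sqrt N)\|y\|_\infty\quad\text{for all }y\in\mathbb R^N. \tag{4}$$

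As $N$ is large, both conclusions hold with probability greater than $1-N^{-3}$. We assume them. Then nothing is trimmed, whether or not pairs in $S$ count as samples, and $\lambda\ge1$.

Call a vector or an $N\times4$ matrix *flat* if its entries are $O(N^{-1/2})$. Unit vectors of $L$ are flat. More precisely, $P_{ii}\le\mu/N$ gives
$$Y=PY\quad\Longrightarrow\quad\|Y_i\|\le\sqrt{\mu/N}\,\|Y\|\quad\text{for every row }Y_i. \tag{5}$$
Since $H\circ(uv^\top)=\operatorname{diag}(u)H\operatorname{diag}(v)$, the first bound in (3) gives
$$\|H\circ(UQV^\top)\|=O(\delta)\|Q\|\quad\text{for flat }U,V. \tag{6}$$
In particular, $\|H\circ M\|=O(\delta)$.

**Step 1: the starting point.** We have $p^{-1}M^E=M+\Xi$, where $\Xi=H\circ M+R$ has norm $O(\delta)$. Hence the diagonal matrix $\Sigma$ of its four leading singular values has $\|\Sigma^{-1}\|=O(1)$. From $U'=(M+\Xi)V'\Sigma^{-1}$ we get $\|U'-PU'\|_F=O(\delta)$.

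By (5), the rows of $PU'$ lie in the ball of radius $\sqrt{\mu/N}$. Shortening moves each row of $U'$ to the nearest point of that ball, so it changes $U'$ by at most $\|U'-PU'\|_F$. Orthonormalization then multiplies on the right by $I+O(\delta)$. The same holds for $V'$. Thus $U_0,V_0$ are flat and $G(U_0,V_0)=0$. As both projectors have rank four,
$$\|U_0U_0^\top-P\|_F=\sqrt2\,\|U_0-PU_0\|_F=O(\delta),$$
and likewise for $V_0$. So $W_0=U_0(U_0^\top MV_0)V_0^\top$ satisfies $\|W_0-M\|_F=O(\delta)$.

**Step 2: low cost implies error $O(\delta)$.** Write $W=UQV^\top$, $\Delta=W-M$ and $t=\|\Delta\|_F$. Suppose first that $U,V$ are flat. Since $\|Q\|\le4+t$, (6) gives $\|H\circ\Delta\|=O(\delta)(1+t)$. Since $\Delta$ has rank at most eight, $|\langle Y,\Delta\rangle|\le\sqrt8\,\|Y\|\,t$ for every $Y$. Taking $Y=H\circ\Delta-2R$ in (2) yields
$$f(W)-f(M)=t^2+O(\delta)(t+t^2). \tag{7}$$

In particular, $f(W_0)\le f(M)+O(\delta^2)$. Any triple satisfying (O1) therefore has
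$$f(W)+\lambda G(U,V)\le f(M)+O(\delta^2)=O(1).$$
Both terms on the left are nonnegative, so $G(U,V)=O(1)$, which forces $U,V$ to be flat. Now (7) applies to this triple and gives $t^2\le O(\delta)(t+t^2)+O(\delta^2)$. Hence $t=O(\delta)$.

For such $U,V$, (6) also gives $p^{-1}\|E\circ(UQ'V^\top)\|_F^2=(1+O(\delta))\|Q'\|_F^2$ for all $Q'$. The minimizing $Q$ is thus unique and smooth in $(U,V)$ near these points. This is the differentiability used in Section 3.

**Step 3: stationarity improves the error to $O(\varepsilon)$.** Let $(U,Q,V)$ be an output. We factor $M$ in coordinates adapted to it:
$$Q_*=U^\top MV,\qquad U_*=MVQ_*^{-1},\qquad V_*=MUQ_*^{-\top}.$$
The inverse exists and has norm $O(1)$, because $Q_*=Q-U^\top\Delta V$ and $\sigma_4(Q)=\sigma_4(W)\ge c-t$. Substituting any rank-four factorization of $M$ shows that $U_*Q_*V_*^\top=M$. Put
$$A=U-U_*,\qquad\Theta=Q-Q_*,\qquad B=V-V_*.$$
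Then
$$A=(I-UU^\top)\Delta VQ_*^{-1},\qquad\Theta=U^\top\Delta V,\qquad B=(I-VV^\top)\Delta^\top UQ_*^{-\top}.$$
All three have norm $O(t)$, and $U^\top A=V^\top B=0$. So (O2) applies to the direction $(A,\Theta,B)$.

The penalty has nonnegative derivative in this direction. Indeed, by (5) the rows of $U_*$ have length at most $(1+O(t))\sqrt{\mu/N}$. Only rows with $\|U_i\|>\sqrt{3\mu/N}$ contribute to the derivative, and for these
$$\langle U_i,A_i\rangle\ge\|U_i\|\big(\|U_i\|-\|(U_*)_i\|\big)>0.$$
The same holds for $V$. The derivative of $f$ is therefore nonpositive, which by (2) means
$$\langle\Delta,D\rangle+\langle H,\Delta\circ D\rangle\le\langle R,D\rangle. \tag{8}$$
Here $D$ is the derivative of $UQV^\top$. Compare it with the telescoped form of $\Delta$:
$$D=AQV^\top+U\Theta V^\top+UQB^\top,\qquad\Delta=AQV^\top+U_*\Theta V^\top+U_*Q_*B^\top. \tag{9}$$
We see that $\|D-\Delta\|_F=O(t^2)$, so $\langle\Delta,D\rangle=t^2+O(\delta t^2)$.

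For the other two terms in (8), call a vector *small* if it is flat and has norm $O(t)$. The columns of $A$, $B$, $U\Theta$ and $U_*\Theta$ are small. Substitute $U=U_*+A$ and $V=V_*+B$ in (9). Each of $\Delta$ and $D$ becomes a sum of $O(1)$ matrices $uv^\top$ in which one factor is small, and the other is either small or a vector of $L$ of norm $O(1)$. All these factors are flat. By (4) and the symmetry of $R$, it follows that $\langle R,D\rangle=O(\varepsilon t)$.

Likewise, $\langle H,\Delta\circ D\rangle$ is a sum of $O(1)$ terms
$$\langle H,(uv^\top)\circ(u'v'^\top)\rangle=(u\circ u')^\top H(v\circ v').$$
Each is $O(\delta t^2)$, by one of the two bounds in (3).

- If each of the pairs $\{u,u'\}$ and $\{v,v'\}$ contains a small vector, both entrywise products have norm $O(t/\sqrt N)$. The first bound applies.
- Otherwise one pair, say $\{v,v'\}$, contains no small vector. Then $v,v'\in L$, and $u,u'$ are both small. Hence $\|u\circ u'\|_1=O(t^2)$, and the second bound applies.

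Thus (8) reads $(1-O(\delta))t^2\le O(\varepsilon t)$, and $t=O(\varepsilon)$.

**Step 4: positions.** In the original units, we have shown that $\|\hat M-M\|_F=O(a^2N\varepsilon)$. The matrix $JXX^\top J=-\frac12JMJ$ is positive semidefinite of rank at most two, so it competes in the minimization defining $\hat X$. By the triangle inequality,
$$\|\hat X\hat X^\top-JXX^\top J\|_F\le2\,\big\|\tfrac12J(\hat M-M)J\big\|_F\le\|\hat M-M\|_F .$$
Multiplying on both sides by the projector $J$ cannot increase the norm on the left. Hence $\operatorname{dist}(X,\hat X)=O(a^2\varepsilon)$, which is (1). ∎

### 4.2. Remarks on the Hypotheses

In both examples below, the right side of (1) tends to zero while the error does not.

*The range condition is needed.* A footnote in [1] suggests that (H1) can be dropped, but (1) then fails. Take $p=1$, $Z=0$ and $d_{\max}=a/2$. Stationarity in $Q$ gives $\hat M=UU^\top M^EVV^\top$, so
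$$\|\hat X\hat X^\top\|_F\le\tfrac12\|M^E\|_F\le Na^2/8.$$
However, $\|JXX^\top J\|_F/N\to a^2/\sqrt8$ by the law of large numbers. The restriction $d_{\max}\le a$, also mentioned in [1, Appendix 1], conflicts with (H1) for large $N$ and is not imposed here.

*Centring is needed.* In [1], the noise $d_{ij}^2(2\Upsilon_{ij}+\Upsilon_{ij}^2)$ caused by a relative distance error $\Upsilon_{ij}$ is replaced by its linear part. Suppose the quadratic part is kept. Take $p=1$, $d_{\max}=2a$, $\varsigma=1/10$ and $\Upsilon_{ij}=\pm\varsigma$ with independent fair signs. The data $(1+\varsigma^2)d_{ij}^2\pm2\varsigma d_{ij}^2$ are then centred measurements of the array $\sqrt{1+\varsigma^2}\,X$. By Theorem 1, the output approaches that dilated array.

## 5. Related Methods

### 5.1. The Original Analysis

The plan of starting near the truth, preserving incoherence with a penalty, and excluding distant stationary points is due to Keshavan et al. [4, 5]. So are the shortening of rows and the observation that the derivative of the penalty has a favourable sign. The factorization of $M$ through four functions and the row count for $E\cap S$ follow [1], and Step 4 is standard (see [3]). The remaining ingredients are replaced as follows.

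| Task | Proof in [1], through [4, 5] | This paper |
|---|---|---|
| Starting point | Friedman–Kahn–Szemerédi argument with light and heavy couples | Bernstein's inequality and (6) |
| Staying near the truth | Local bounds on the cost in Grassmannian distance, with control of the iterates | Estimate (7) on the whole sublevel set |
| Stationary points | Gradient bounds along geodesics, the tangent space isometry of [10], and a random graph lemma | One linear direction and the two cases of Step 3 |
| Noise | Theorems of Seginer and Talagrand | A union bound |

Theorem 1.2 of [5] is more general than what is proved here, since it tracks the dependence on rank, condition number and incoherence. These quantities are constants in the calibration problem.

### 5.2. Later Analyses

Splitting the error into terms of first and second order in the factors is common in nonconvex completion; see Sun and Luo [11]. Bounding sampling errors through $\|H\|$, as in (6) and the first case of Step 3, is an idea of Bhojanapalli and Jain [12] and of Chen and Li [13]. The identity $M=MV(U^\top MV)^{-1}U^\top M$ is classical, and Cai et al. [14] use it in the form of the orthographic retraction. Testing noise against sign vectors is familiar from work on the max-norm [15].

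The guarantees in [11, 13, 14] concern other algorithms. In addition, those in [11, 14] are for exact data, and those in [13] are for positive semidefinite matrices, whereas $M$ is indefinite.

## 6. Conclusions

The calibration bound of [1] follows from one comparison of costs and one directional derivative, supported by basic concentration inequalities. The proof covers every stationary point whose cost is at most the initial cost, and its constants do not depend on the radius of the table. Like the original theorem, it concerns OptSpace as analysed in [4, 5]. It makes no claim about the variants in [1] that add Cadzow or distance-cone projections.

## Appendix 1. Proof of Theorem 2

Both appendices use the units of Section 4.1.

*Geometry.* The four coordinates of
$$\phi(z)=\big(1,\ 2z^{(1)},\ 2z^{(2)},\ \sqrt3\,(2\|z\|^2-1)\big)^\top$$
are orthonormal for the uniform distribution on the unit disc, and $\|\phi(z)\|^2\le8$ there. Moreover,
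$$\|z-z'\|^2=\phi(z)^\top\Gamma\phi(z'),\qquad\Gamma=\frac12\begin{pmatrix}2&0&0&3^{-1/2}\\0&-1&0&0\\0&0&-1&0\\3^{-1/2}&0&0&0\end{pmatrix},$$
and $\Gamma$ is invertible. Thus $M=\Phi\Gamma\Phi^\top$, where $\Phi$ has rows $\phi(x_i/a)^\top/\sqrt N$.

The entries of $\Phi^\top\Phi$ are averages of independent bounded variables. By Hoeffding's inequality, $\|\Phi^\top\Phi-I\|\le\frac12$ with probability $1-O(e^{-cN})$. On this event $M$ has rank four, $\sigma_4(M)\ge\sigma_4(\Gamma)/2$, and $P=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top$ has $P_{ii}\le16/N$.

*Sampling.* Bernstein's inequality [8, Theorem 1.4] states that independent centred symmetric $n\times n$ matrices $Y_k$ with $\|Y_k\|\le b$ and $\|\sum_k\mathbb EY_k^2\|\le w$ satisfy
$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2}{2w+2bs/3}\Big).$$
If $n\le N$, $b=O(1)$ and $w=O(pN)$, the sum therefore has norm $O(\delta pN)$ with probability at least $1-N^{-5}$.

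This applies to any symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centred, $O(1)$, and of variance $O(p)$. One takes a summand for each pair $i\le j$, and notes that the squares of the summands are diagonal. The matrix $pH$ is of this kind, which proves the first bound in (3).

Now condition on the positions, and apply the case $n=1$ to the $16N$ sums
$$\sum_j(E_{ij}-p)\,\phi_k(x_j/a)\,\phi_l(x_j/a),\qquad i\le N,\quad k,l\le4.$$
With probability $1-O(N^{-4})$, all of them are $O(\delta pN)$. The choice $k=l=1$ gives the row counts of $E$. Dividing by $pN$ gives the second bound in (3) for columns of $\Phi$. It extends to $L$ by bilinearity, because each $u\in L$ equals $\Phi\alpha$ with $\|\alpha\|\le\sqrt2\,\|u\|$. ∎

## Appendix 2. Proof of Theorem 3

*Missing distances.* Let $\nu_i$ count the elements of $E\cap S$ in row $i$. Given $x_i$, it is binomial with mean at most $K\log N$, by (H1). Hence $\mathbb Ee^{\nu_i}\le N^{2K}$, and Markov's inequality gives $\max_i\nu_i\le(2K+5)\log N$ with probability at least $1-N^{-4}$.

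The entries of $M^s$ are at most $4/N$, and the norm of a symmetric matrix is at most its largest absolute row sum. So $\|p^{-1}E\circ M^s\|=O(\delta^2)$, and this part of $R$ obeys both bounds in (4).

*Noise.* Given the positions, the variables $NE_{ij}Z_{ij}$ with $i\le j$ are independent, centred, bounded by $4$, and of variance at most $16p$. Bernstein's inequality, as in Appendix 1, gives $\|p^{-1}E\circ Z\|=O(\delta)$ with probability at least $1-N^{-5}$.

By Theorem 2, outside an event of probability $O(N^{-4})$, each row of $E$ has at most $2pN$ ones. Condition on such an $E$ and on the positions. Since $Z$ and $M^s$ have disjoint supports, $f(M)\le16|E|/(pN^2)\le32$.

For a unit vector $x$ and a sign vector $y\in\{-1,1\}^N$,
$$x^\top(E\circ Z)y=\sum_{i<j}E_{ij}(x_iy_j+x_jy_i)Z_{ij},\qquad\sum_{i<j}E_{ij}(x_iy_j+x_jy_i)^2\le4pN,$$
where $x_i,y_i$ now denote coordinates. Hoeffding's inequality [9, Theorem 2.6.3] states that independent centred variables $\xi_k$ with $\mathbb P(|\xi_k|\ge s)\le2e^{-s^2/\sigma^2}$ satisfy
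$$\mathbb P\Big(\Big|\sum_k\alpha_k\xi_k\Big|>s\sigma\|\alpha\|\Big)\le2e^{-cs^2}.$$
Here $\sigma=\sqrt8\,\tau/N$ by (H2). Taking $s$ to be a large multiple of $\sqrt N$ gives $|x^\top(E\circ Z)y|=O(\tau\sqrt p)$, except with probability $2e^{-3N}$.

Take a union bound over the $2^N$ sign vectors and over a $\frac12$-net of the unit sphere with at most $5^N$ points [9, Corollary 4.2.13]. The norm of a vector is at most twice its largest inner product with a point of the net. Since $10<e^3$, with probability $1-O(e^{-cN})$ every sign vector satisfies
$$\|p^{-1}(E\circ Z)y\|=O(\tau/\sqrt p)=O(\varepsilon\sqrt N).$$
By convexity, the same bound holds whenever $\|y\|_\infty\le1$. This completes the proof of (4). ∎
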